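# Conductance Loss in Digraph Symmetrization: Cut Metrics, Multiscale Rounding and Layered Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digraph is often partitioned by first replacing it with an undirected graph. We ask how much conductance survives the best such replacement, among all undirected reweightings that enlarge no arc and overestimate no directed cut. For digraphs of conductance $\varphi$, the worst-case answer is $\Theta(\varphi^2\log(2/\varphi))$. Optimal symmetrization therefore beats forgetting the directions, but by only a logarithmic factor. More generally, we determine the worst-case loss up to absolute constants as a joint function of the conductance, the number of vertices, the cut balance and the degree imbalance. For digraphs that are Eulerian at all but two vertices, the answer is $\Theta(\varphi^{3/2})$. The same results hold for the conductance of the best fractional Eulerian subgraph.

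## 1. Introduction

The usual way to partition a digraph is to symmetrize it and then partition the resulting undirected graph. Shao, Yang and Ye [11] object that this discards the directions, and they minimize the conductance of the digraph itself. This paper measures how much has to be discarded.

Let $G=(V,A)$ be a strongly connected digraph on $n\ge2$ vertices with positive arc weights $w$. Loops and parallel arcs are allowed. Write $d_v=d_v^++d_v^-$ for the degree, $d^\delta_v=d_v^+-d_v^-$ for the delta degree, and $\mathrm{Vol}(S)=\sum_{v\in S}d_v$. The arcs leaving and entering $S$ form the sets $\partial^+S$ and $\partial^-S$, with union $\partial S$ and weights $\mathrm{cut}^\pm(S)$. Put
$$\mathrm{cut}(S)=\min\{\mathrm{cut}^+(S),\mathrm{cut}^-(S)\},\qquad \nu(S)=\min\{\mathrm{Vol}(S),\mathrm{Vol}(\bar S)\}.$$
The conductance of $G$ [12] is $\varphi_D(G)=\min_S \mathrm{cut}(S)/\nu(S)\le 1/2$, where $S$ ranges over nonempty proper subsets. It is shown in [11] that
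$$\varphi_D(G)=\min_{x\text{ nonconstant}}\frac{I(x)-J(x)}{2N(x)},\tag{1.1}$$
where
$$I(x)=\sum_{i\to j}w_{ij}|x_i-x_j|,\qquad J(x)=\Big|\sum_i d_i^\delta x_i\Big|,\qquad N(x)=\min_c\sum_i d_i|x_i-c|.$$

The directions enter (1.1) only through the single linear form inside $J$. It is natural to ask whether this term can be absorbed into the weights. Call $h\in\mathbb R^A$ a **symmetrization** of $G$ if $0\le h\le w$ and
$$\sum_{i\to j}h_{ij}|x_i-x_j|\le\tfrac12\big(I(x)-J(x)\big)\quad\text{for all }x.\tag{1.2}$$
Equivalently, $h(\partial S)\le\mathrm{cut}(S)$ for every $S$ (Section 2.1). Define
$$\varphi_{\rm sym}(G)=\max_h\min_S\frac{h(\partial S)}{\nu(S)},\qquad \Lambda(G)=\frac{\varphi_D(G)}{\varphi_{\rm sym}(G)}\ge1 .$$
Volumes are always those of $G$. We call $\Lambda(G)$ the **loss**. It equals $1$ for Eulerian digraphs, and we ask how large it can be.

Some constraint such as $h\le w$ is needed. Otherwise the complete graph with weights $\varphi_D d_id_j/\mathrm{Vol}(V)$ would lose only a factor of $2$, by restating the answer. Constructions that create new edges, such as co-citation graphs, are outside our scope.

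Several known constructions are symmetrizations after scaling. They include Chung's stationary flow [4], the flows produced by directed cut-matching games [10, 9], and the Eulerian reweightings of Lau, Tung and Wang [8]. Two bounds on the loss follow from earlier work. The first uses the cut balance $\alpha(G)=\max_S\mathrm{cut}^-(S)/\mathrm{cut}^+(S)$ of [5]. Forgetting the directions and scaling down gives $\Lambda\le(1+\alpha)/2$, and hence $\varphi_{\rm sym}\ge2\varphi_D^2$. The second is $\Lambda=O(\sqrt{\log n})$, which follows from [9], building on [2, 1].

The Cheeger inequality of [8] gives an Eulerian reweighting with spectral gap $\Omega(\varphi_D^2/\log(1/\varphi_D))$. No bound on the spectral gap can take us beyond order $\varphi_D^2$, since the bidirected cycle has gap of that order. On the negative side, the hypercube gives a $\sqrt{\log n}$ integrality gap for vertex separators [6], so a loss of that order is not unexpected. We know of no earlier determination of the loss in terms of the conductance or the delta degrees.

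We claim that
$$\inf_{\varphi_D(G)=\varphi}\varphi_{\rm sym}(G)=\Theta\big(\varphi^2\log(2/\varphi)\big).\tag{1.3}$$
Logarithms are to base $2$ and implied constants are absolute. In fact we prove more. Let $\beta(G)=\|d^\delta\|_1/\mathrm{Vol}(V)$ be the degree imbalance, which measures the size of $J$. Consider all digraphs with $|V|\le n$, $\alpha(G)\le\alpha$, $\beta(G)\le\beta$ and $\varphi_D(G)=\varphi$. Over this class (Theorem 4.4),
$$\sup\Lambda(G)=\Theta\left(\min\Big\{\sqrt{\log n},\ \ \alpha,\ \ 1+\frac{\beta}{\varphi},\ \ \frac1{\varphi\log(2/\varphi)}\Big\}\right).\tag{1.4}$$
The last two upper bounds and the matching construction are the contributions of this paper. Finally, when $J$ involves only two vertices the exponent changes (Theorem 4.5):
$$\inf_{\varphi_D(G)=\varphi,\ |\mathrm{supp}\,d^\delta|\le2}\varphi_{\rm sym}(G)=\Theta\big(\varphi^{3/2}\big).\tag{1.5}$$

Section 2 reduces the problem to circulations and derives a dual certificate. Section 3 rounds this certificate to bound the loss from above. Section 4 constructs the extremal digraphs and proves (1.3)–(1.5). The Appendix shows that (1.3) remains sharp for unweighted digraphs of bounded degree.

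## 2. A General Framework for Bounding the Loss

In Sections 2 and 3 we write $\varphi=\varphi_D(G)$ and scale the weights so that $\mathrm{Vol}(V)=1$. The total arc weight is then $1/2$.

### 2.1. Symmetrizations and Circulations

The Lovász extension of $\mathrm{cut}^+$ is
$$C(x)=\sum_{i\to j}w_{ij}(x_i-x_j)_+=\int_{\mathbb R}\mathrm{cut}^+(\{x>t\})\,dt .$$
It satisfies $\min\{C(x),C(-x)\}=\frac12(I(x)-J(x))$ and $|C(x)-C(-x)|=J(x)$. Integrating over level sets shows that the cut condition $h(\partial S)\le \mathrm{cut}(S)$ implies (1.2). Indicator vectors give the converse.

The function $N$ is a seminorm, and $N(x)=\int\nu(\{x>t\})\,dt$. Hence
$$\varphi N(x)\le C(x)\qquad\text{for all }x.\tag{2.1}$$

A **circulation** is a vector $f\in\mathbb R^A$ with $0\le f\le w$ that is conserved at every vertex. It satisfies $f(\partial^+S)=\frac12f(\partial S)$. The conductance of the best fractional Eulerian subgraph is
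$$\varphi_E(G)=\max_f\min_S \frac{f(\partial^+S)}{\nu(S)}.$$

**Lemma 2.1.** $\varphi_E(G)\le\varphi_{\rm sym}(G)\le2\varphi_E(G)$.

*Proof.* If $f$ is a circulation, then $f/2$ is a symmetrization, which gives the first inequality.

Hoffman's theorem [7] says that, for $0\le h\le w$, a circulation $f\ge h$ exists if and only if $h(\partial^-S)\le w(\partial^+S)$ for all $S$. Every symmetrization satisfies this condition, and the resulting $f$ has $f(\partial^+S)\ge\frac12h(\partial S)$. ∎

### 2.2. A Dual Certificate

The next two lemmas adapt two ideas of [8] to cut metrics: dualizing flow conservation by a potential, and adding that potential to a test vector.

**Lemma 2.2.** There are coefficients $a_S\ge0$ with $\sum_Sa_S\nu(S)=1$ and a potential $z\in\mathbb R^V$ such that the pseudometric $\rho_{ij}=\sum_Sa_S|\mathbf 1_S(i)-\mathbf 1_S(j)|$ satisfies
$$\lambda:=2\varphi_E(G)=\max_f\sum_{i\to j}f_{ij}\rho_{ij}=\sum_{i\to j}w_{ij}(\rho_{ij}+z_i-z_j)_+ .$$

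*Proof.* By the minimax theorem, $\varphi_E=\min_a\max_f\sum_Sa_Sf(\partial^+S)$, and the inner sum equals $\frac12\sum f_{ij}\rho_{ij}$. Fix an optimal $a$. Linear programming duality for the conservation constraints gives
$$\max_f\sum f_{ij}\rho_{ij}=\min_z\max_{0\le f\le w}\sum f_{ij}(\rho_{ij}+z_i-z_j).$$
The last maximum is $\sum w_{ij}(\rho_{ij}+z_i-z_j)_+$. ∎

Fix such a certificate and put $\eta=\lambda/\varphi$. This is positive by strong connectivity. By Lemma 2.1 and (2.1),
$$\Lambda(G)\le2/\eta,\qquad C(z)\le\lambda,\qquad N(z)\le\eta.\tag{2.2}$$
Our task is to bound $\eta$ from below.

**Lemma 2.3.** For all $x\in\mathbb R^V$ and $M\ge0$,
$$\varphi N(x)\le2M\lambda+\sum_{i\to j}w_{ij}(x_i-x_j-M\rho_{ij})_+ .$$

*Proof.* Since $N$ is a seminorm, (2.1) gives $\varphi N(x)\le C(x+Mz)+MC(z)$. On each arc,
$$(x_i-x_j+Mz_i-Mz_j)_+\le(x_i-x_j-M\rho_{ij})_++M(\rho_{ij}+z_i-z_j)_+ .$$
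Sum over the arcs and use (2.2). ∎

**Lemma 2.4.** Suppose $\eta\le1/8$.

1. Every vertex $u$ has $d_u\le8\eta$.
2. If a random vector $x$ has $\mathbb E|x_i-x_j|\ge1/6$ whenever $\rho_{ij}\ge1/4$, then $\mathbb EN(x)\ge1/24$.

*Proof.* Fix $u$ and let $y_i=\rho_{ui}$. Lemma 2.3 with $M=1$ gives $N(y)\le2\eta\le1/4$. We also have
$$2\sum_id_iy_i\ge\sum_{i,j}d_id_j\rho_{ij}=2\sum_Sa_S\mathrm{Vol}(S)\mathrm{Vol}(\bar S)\ge1.\tag{2.3}$$
A weighted median $c$ of $y$ lies within $N(y)$ of the weighted mean, so $c\ge1/4$. Since $y_u=0$, we get $d_u/4\le N(y)\le2\eta$, which is part 1.

It also follows that $\mathrm{Vol}\{i:\rho_{ui}\ge1/4\}\ge1/2$ for every $u$. Part 2 now follows from $N(x)\ge\frac12\sum_{i,j}d_id_j|x_i-x_j|$. ∎

### 2.3. Applications

We first record the two bounds that come from earlier work.

**Proposition 2.5.** $\Lambda(G)\le(1+\alpha(G))/2$ and $\Lambda(G)=O(\sqrt{\log n})$.

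*Proof.* We have $2\,\mathrm{cut}(S)\le w(\partial S)\le(1+\alpha)\,\mathrm{cut}(S)$. So $h=w/(1+\alpha)$ gives the first bound.

For the second we use the integrality gap theorem of [9], in the following form. If the squared distances between vectors $v_i$ satisfy the triangle inequality and $\sum_{i,j}d_id_j\|v_i-v_j\|^2\ge1$, then
$$\varphi\le O(\sqrt{\log n})\max_f\sum_{i\to j} f_{ij}\|v_i-v_j\|^2 .$$
The vectors $v_i=(\sqrt{a_S}\,\mathbf 1_S(i))_S$ have squared distances $\rho_{ij}$, and they are admissible by (2.3). Hence $\varphi\le O(\sqrt{\log n})\,\lambda$. ∎

## 3. A Multiscale Rounding Scheme

### 3.1. Dependence on the Conductance

We apply Lemma 2.3 to random signed sums of the cuts in the certificate. For a step size $s\in(0,1]$, let $\Pi_S,\Pi_S'$ be independent Poisson variables with mean $a_S/(2s^2)$, and set
$$x^s=s\sum_S(\Pi_S-\Pi'_S)\mathbf 1_S .$$
Every step size produces a well-spread vector. A given arc, however, is expensive only for step sizes near $M\rho_{ij}$. Averaging over step sizes therefore gains a logarithm.

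**Lemma 3.1.** Let $M\ge1$ and $1/M\le s\le1$. Fix $i,j$ with $t=\rho_{ij}>0$, and put $X=x^s_i-x^s_j$ and $\tau=Mt/s$.

1. If $t\ge1/4$, then $\mathbb E|X|\ge1/6$.
2. $\mathbb E(X-Mt)_+\le\min\{\tau,1/\tau\}/(2M)$.

*Proof.* The variable $X$ is distributed as $s$ times the difference of two independent Poisson variables with mean $t/(2s^2)$. It is therefore symmetric, and
$$\mathbb E|X|\le t/s,\qquad\mathbb EX^2=t,\qquad\mathbb EX^4=3t^2+s^2t.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge t/\sqrt{3t+1}$, which proves part 1.

For part 2, symmetry gives $\mathbb E(X-Mt)_+\le\frac12\mathbb E|X|\le\tau/(2M)$. Now let $\tau\ge1$. We use the inequality $(y-b)_+\le y^4/(8b^3)$, valid for $b>0$, together with $Ms\ge1$:
$$\mathbb E(X-Mt)_+\le\frac{3t^2+s^2t}{8M^3t^3}=\frac18\Big(\frac3{M^2s\tau}+\frac1{M\tau^2}\Big)\le\frac1{2M\tau}.\qquad∎$$

**Theorem 3.2.** Every strongly connected digraph satisfies $\varphi_{\rm sym}(G)\ge2^{-15}\varphi^2\log(2/\varphi)$.

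*Proof.* Put $M=1/(96\eta)$ and $Y=48/\varphi$. We claim that $M\le2Y/\log Y$. This is immediate if $M\le\sqrt Y$, so assume $M>\sqrt Y$. In particular $M>1$ and $\eta<1/8$.

Let $L=1+\lfloor\log M\rfloor$. Choose $s$ uniformly from $\{1,\frac12,\dots,2^{1-L}\}$, and let $x=x^s$. Lemmas 2.4 and 3.1 give $\mathbb EN(x)\ge1/24$.

For a fixed arc with $\rho_{ij}>0$, the $L$ values of $\tau$ form a geometric progression with ratio $2$. Thus $\sum_s\min\{\tau,1/\tau\}\le4$, and
$$\mathbb E(x_i-x_j-M\rho_{ij})_+\le\frac2{ML}.$$
Arcs with $\rho_{ij}=0$ contribute nothing. The total arc weight is $1/2$, so Lemma 2.3 gives
$$\frac\varphi{24}\le2M\lambda+\frac1{ML}=\frac\varphi{48}+\frac1{ML}.$$
Hence $ML\le Y$. Since $L>\log M>\frac12\log Y$, the claim follows.

By (2.2), $\Lambda(G)\le192M\le18432/(\varphi\log(48/\varphi))$, which implies the theorem. ∎

### 3.2. Dependence on the Delta Degrees

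When $J$ is small, a different test vector does better. We take one random cut and use it only in the band where the potential is close to its median.

**Theorem 3.3.** We have $\Lambda(G)\le2^{16}\max\{1,\beta(G)/\varphi\}$. If at most $k\ge1$ vertices have positive delta degree, then also $\Lambda(G)\le1088\sqrt{k/\varphi}$.

*Proof.* If $\eta>1/192$, then $\Lambda\le384$ and both bounds hold. So assume $\eta\le1/192$, and write $\beta=\beta(G)$.

Take independent Poisson variables $\Pi_S$ with mean $a_S$, and let $y_i\in\{0,1\}$ be the parity of $\sum_{S\ni i}\Pi_S$. Then
$$\mathbb E|y_i-y_j|=\tfrac12(1-e^{-2\rho_{ij}})\le\rho_{ij}.$$
This expectation is at least $1/6$ when $\rho_{ij}\ge1/4$, so $\mathbb EN(y)\ge1/24$ by Lemma 2.4.

Shift $z$ so that $0$ is a weighted median. Then $\sum d_i|z_i|\le\eta$. Put $b=384\eta$, and let $\zeta_i$ be $z_i/b$ truncated to $[-1,1]$, so that $C(\zeta)\le\lambda/b$. Define
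$$x_i=(1-|\zeta_i|)\,y_i+\zeta_i .$$
Since $|x_i-y_i|\le2|\zeta_i|$, we have $\mathbb EN(x)\ge1/24-2\eta/b$.

For fixed $y_i$, the value $x_i$ is a nondecreasing $2$-Lipschitz function of $\zeta_i$. It does not depend on $y_i$ when $|\zeta_i|=1$. Call an arc *inner* if $|\zeta_i|,|\zeta_j|<1$. Then
$$(x_i-x_j)_+\le2(\zeta_i-\zeta_j)_++|y_i-y_j|\cdot\mathbf 1[i\to j\text{ is inner}].$$
On an inner arc, $\rho_{ij}\le(\rho_{ij}+z_i-z_j)_++b(\zeta_j-\zeta_i)_+$. Consequently
$$\sum_{\text{inner}}w_{ij}\rho_{ij}\le\lambda+b\,C(-\zeta)\le\lambda+b\,C(\zeta)+b\,J(\zeta)\le2\lambda+b\beta .$$
It follows that $\mathbb EC(x)\le2\lambda/b+2\lambda+b\beta$. By (2.1),
$$\frac1{24}\le\frac{4\eta}b+2\eta+\frac{b\beta}\varphi\le\frac1{48}+\frac{384\,\eta\beta}\varphi .$$
Thus $\varphi\le18432\,\eta\beta$, and (2.2) gives the first bound.

For the second, Lemma 2.4 gives $\beta=2\sum_u(d_u^\delta)_+\le16k\eta$. Hence $\varphi\le544^2k\eta^2$, and (2.2) applies again. ∎

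## 4. Extremal Digraphs

In this section the weights are no longer normalized.

### 4.1. A Truncated Doubling Inequality

Let $q\ge2$ be an integer, and let $\mu$ be the uniform measure on $\Omega=\{0,1\}^{q^2}$. Let $K$ be the symmetric Markov kernel that resamples one uniformly chosen coordinate, and let $(X_\ell)$ be its stationary chain. For $g:\Omega\to\mathbb R$, put
$$\Delta_\ell=g(X_\ell)-g(X_0),\qquad c_\ell=\mathbb E(|\Delta_\ell|-\ell)_+,\qquad H_\ell=\tfrac1\ell\,\mathbb E\min\{|\Delta_\ell|,\ell\}^2 .$$
The nontrivial eigenvalues of $K$ lie in $[0,1-q^{-2}]$. Therefore $\mathbb E\Delta_\ell^2\ge2\big(1-(1-q^{-2})^\ell\big)\mathrm{Var}\,g$, and in particular
$$\mathbb E\Delta_1^2\ge2\,\mathrm{Var}\,g/q^2,\qquad\mathbb E\Delta_q^2\ge\mathrm{Var}\,g/q.\tag{4.1}$$

The next lemma is a truncated form of the Markov type inequality $\mathbb E\Delta_{2\ell}^2\le2\,\mathbb E\Delta_\ell^2$ (see Ball [3]). The coefficient of $H_\ell$ is exactly $1$, so the lemma can be iterated across all scales.

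**Lemma 4.1.** $H_{2\ell}\le H_\ell+4c_\ell$.

*Proof.* By reversibility, $U=g(X_0)-g(X_\ell)$ and $U'=g(X_{2\ell})-g(X_\ell)$ are independent and identically distributed given $X_\ell$. Let $\bar U,\bar U'$ be their truncations to $[-\ell,\ell]$. Conditional independence gives $\mathbb E(\bar U'-\bar U)^2\le2\,\mathbb E\bar U^2=2\ell H_\ell$.

The function $u\mapsto\min\{|u|,2\ell\}^2$ is $4\ell$-Lipschitz, and $\mathbb E|U-\bar U|=\mathbb E|U'-\bar U'|=c_\ell$. Since $\Delta_{2\ell}=U'-U$, we obtain $2\ell H_{2\ell}\le2\ell H_\ell+8\ell c_\ell$. ∎

### 4.2. Layered Hypercubes

Our digraphs are built on the grid $\Omega\times\{1,\dots,q\}$. We call the second coordinate the *level*. There are two kinds of arcs.

- The **cycle arcs** are $(\omega,t)\to(\omega,t+1)$ for $t<q$, together with $(\omega,q)\to(\omega,1)$. Each has weight $\mu(\omega)$.
- For $1\le\ell<q$, the **$\ell$-arcs** are $(\omega,t)\to(\omega',t-\ell)$ for $t>\ell$. Each has weight $\mu(\omega)K^\ell(\omega,\omega')$, and arcs of weight zero are omitted.

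An $\ell$-arc descends $\ell$ levels and changes at most $\ell$ coordinates.

For a subset $S$ of the grid, let $g(\omega)$ be the number of levels $t$ with $(\omega,t)\in S$. Put $\sigma=\mathbb Eg/q$ and $m=\mu\{0<g<q\}$. The quantities $\Delta_\ell,c_\ell,H_\ell$ now refer to this $g$.

**Lemma 4.2.** The cycle arcs leaving $S$ have total weight at least $m$. The $\ell$-arcs leaving $S$ have total weight at least $c_\ell/2$. Moreover,
$$H_1=\Pr[\Delta_1\ne0]\le2m+c_1,\qquad\sigma(1-\sigma)\le\frac{\mathrm{Var}\,g}{q^2}+\frac m4 .$$

*Proof.* If $0<g(\omega)<q$, then some arc of the cycle over $\omega$ leaves $S$. This gives the first claim.

At least $g(\omega)-\ell$ points of $S$ over $\omega$ have level above $\ell$, and at most $g(\omega')$ of their $\ell$-arcs to $\omega'$ end in $S$. The $\ell$-arcs leaving $S$ therefore weigh at least $\mathbb E(-\Delta_\ell-\ell)_+$. This equals $c_\ell/2$ because $\Delta_\ell$ is symmetric.

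If $\Delta_1\ne0$, then either one of $g(X_0),g(X_1)$ lies strictly between $0$ and $q$, or $|\Delta_1|=q\ge2$. This bounds $H_1$. Finally, $q^2\sigma(1-\sigma)=\mathrm{Var}\,g+\mathbb E[g(q-g)]$, and $\mathbb E[g(q-g)]\le q^2m/4$. ∎

For $q=2^L$ with $L\ge1$, let $G_q$ consist of the cycle arcs and the $\ell$-arcs for $\ell\in\{1,2,4,\dots,q/2\}$. Sums over $\ell$ below range over these $L$ values.

**Proposition 4.3.** The digraph $G_q$ has $q2^{q^2}$ vertices and satisfies
$$\frac1{40(L+1)q}\le\varphi_D\le\frac2{(L+2)q},\qquad\varphi_{\rm sym}\le\frac2{(L+2)q^2},\qquad\alpha\le q,\qquad\beta\le\frac2{L+2}.$$
In particular, $\Lambda(G_q)\ge q/80$ and $\beta/\varphi_D\le80q$.

*Proof.* For each $\ell\le q/2$, every vertex has incoming or outgoing $\ell$-arcs. The degree of $(\omega,t)$ therefore lies between $(L+2)\mu(\omega)$ and $(2L+2)\mu(\omega)$.

*Conductance.* Since $0\le g\le q$, we have $H_q=\mathbb E\Delta_q^2/q$. By (4.1) and Lemmas 4.1 and 4.2,
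$$\frac{\mathrm{Var}\,g}{q^2}\le H_q\le H_1+4\sum_\ell c_\ell\le2m+5\sum_\ell c_\ell .$$
Hence $\sigma(1-\sigma)\le\frac94m+5\sum_\ell c_\ell\le10\,\mathrm{cut}^+(S)$. Also $\nu(S)\le4(L+1)q\,\sigma(1-\sigma)$. These inequalities hold for every $S$, which gives the lower bound. The lowest $q/2$ levels form a set with $\mathrm{cut}^+=1$ and $\nu\ge(L+2)q/2$, which gives the upper bound.

*Symmetrization.* In a circulation $f$, the total descent equals the total ascent. Only cycle arcs ascend, and they provide total ascent at most $q-1$. Hence $\sum_\ell\ell\cdot f(\ell\text{-arcs})\le q$.

The $q^2$ coordinate cuts $S_i=\{(\omega,t):\omega_i=1\}$ therefore satisfy $\sum_if(\partial S_i)\le q$. One of them has $f(\partial^+S_i)\le1/(2q)$, while $\nu(S_i)\ge(L+2)q/2$. Now apply Lemma 2.1.

*Balance.* Start from $w/q$. For every $\omega$, every $\ell$ and every $t>\ell$, add flow $\mu(\omega)/q$ along the ascending path from $(\omega,t-\ell)$ to $(\omega,t)$. The result is conserved because $K^\ell$ is doubly stochastic. Each cycle arc lies on at most $\sum_\ell\ell=q-1$ of these paths. We thus obtain a circulation $f$ with $w/q\le f\le w$, and so $\alpha\le q$.

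*Imbalance.* The $\ell$-arcs contribute to $d^\delta$ only on the top $\ell$ and bottom $\ell$ levels. Hence $\|d^\delta\|_1\le2\sum_\ell\ell\le2q$, while $\mathrm{Vol}(V)\ge(L+2)q$. ∎

To prescribe the conductance exactly, we **dilute** a digraph by a factor $\theta\ge1$: add a loop of weight $(\theta-1)d_v/2$ at every vertex $v$. This divides $\varphi_D$, $\varphi_{\rm sym}$ and $\beta$ by $\theta$. It leaves $n$, $\alpha$, $d^\delta$ and $\Lambda$ unchanged.

**Theorem 4.4.** Formula (1.4) holds for all $n\ge2$, $\alpha\ge1$, $\beta\ge0$ and $0<\varphi\le1/2$. In particular, (1.3) holds.

*Proof.* Let $R$ be the minimum in (1.4). The upper bound $O(R)$ combines Proposition 2.5 with Theorems 3.2 and 3.3.

If $R<200$, a diluted directed $2$-cycle belongs to the class and has loss $1$, which suffices. Otherwise choose a power of two $q$ with $R/200<q\le R/100$. Then $q2^{q^2}\le2^{R^2}\le n$ and $q\le\alpha$. Since $2q\le R\le1/\varphi$, we also have
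$$40(L+1)q=40q\log(2q)\le R\log(2/\varphi)\le1/\varphi .$$
So $G_q$ can be diluted to have conductance exactly $\varphi$. Its imbalance is then at most $80q\varphi\le(R-1)\varphi\le\beta$, and its loss is at least $R/16000$.

Taking $n$, $\alpha$ and $\beta$ large gives (1.3). ∎

### 4.3. Two Unbalanced Vertices

**Theorem 4.5.** Formula (1.5) holds for all $0<\varphi\le1/2$.

*Proof.* The lower bound is Theorem 3.3 with $k=1$.

For the upper bound, fix an integer $q\ge2$. Let $G'_q$ consist of the grid, two terminals $s^+$ and $s^-$, and the following arcs:

- the $1$-arcs;
- the cycle arcs, with their weights divided by $q$;
- arcs $s^+\to(\omega,q)$ and $(\omega,1)\to s^-$ of weight $\mu(\omega)$;
- one arc $s^-\to s^+$ of weight $q^{-2}$.

Only the terminals are unbalanced. Their degrees are at most $2$, and each grid vertex has degree between $2\mu(\omega)$ and $3\mu(\omega)$.

*Conductance.* Given a vertex set $S$, define $g,\sigma,m$ from its part in the grid. Lemma 4.2 gives $\mathrm{cut}^+(S)\ge m/q+c_1/2$. Since $\Delta_1$ is an integer with $|\Delta_1|\le q$,
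$$\Delta_1^2\le\mathbf 1[\Delta_1\ne0]+(q+1)(|\Delta_1|-1)_+ .$$
Together with (4.1) and Lemma 4.2, this yields
$$\sigma(1-\sigma)\le\tfrac12\mathbb E\Delta_1^2+\tfrac m4\le\tfrac54m+qc_1\le2q\,\mathrm{cut}^+(S).$$

The map that sends level $t$ to level $q+1-t$ and swaps the terminals reverses every arc. Composing it with complementation preserves $\mathrm{cut}^+$ and $\nu$, and replaces $\sigma$ by $1-\sigma$. We may therefore assume $\sigma\le1/2$, so that $\sigma\le4q\,\mathrm{cut}^+(S)$. The grid part of $S$ then has volume at most $3q\sigma\le12q^2\,\mathrm{cut}^+(S)$.

It remains to account for the terminals. If $s^+\in S$, the arcs from $s^+$ give $\mathrm{cut}^+(S)\ge1-q\sigma\ge1-4q^2\,\mathrm{cut}^+(S)$. If $s^-\in S$ and $s^+\notin S$, then $\mathrm{cut}^+(S)\ge q^{-2}$. In either case $\mathrm{cut}^+(S)\ge1/(5q^2)$, so the terminals add at most $20q^2\,\mathrm{cut}^+(S)$ to the volume. Hence $\varphi_D(G'_q)\ge1/(32q^2)$.

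*Symmetrization.* Assign level $q$ to $s^+$ and level $1$ to $s^-$. The total ascent of a circulation $f$ is at most $(q-1)(q^{-1}+q^{-2})<1$, so the $1$-arcs carry total flow at most $1$. The arcs between the terminals and the grid carry at most $2q^{-2}$ in total.

The coordinate cuts $S_i$, taken without the terminals, thus satisfy $\sum_if(\partial S_i)\le3$ and $\nu(S_i)\ge q$. By Lemma 2.1, $\varphi_{\rm sym}(G'_q)\le3/q^3$. Therefore $\Lambda(G'_q)\ge q/96$.

For $\varphi\le1/128$, take $q=\lfloor(32\varphi)^{-1/2}\rfloor$ and dilute $G'_q$ to conductance $\varphi$. For larger $\varphi$, a diluted $2$-cycle suffices. ∎

## 5. Conclusion and Outlook

The term $J$ in (1.1) is the absolute value of one linear form, yet it cannot be absorbed into the weights. In the worst case, the best symmetrization retains conductance of order $\varphi^2\log(2/\varphi)$, and of order $\varphi^{3/2}$ when only two vertices are unbalanced. The obstruction holds even if the conductance of the symmetrized graph is computed exactly. By Lemma 2.1, it applies to every method that certifies directed conductance by exhibiting an expanding circulation.

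Two questions remain open. First, Theorem 3.2 is an existence result, and we do not know whether a symmetrization attaining it can be found in polynomial time. Second, we have not determined the correct dependence on the number $k$ of vertices with positive delta degree. The factor $\sqrt k$ in Theorem 3.3 is unlikely to be optimal.

## Appendix A. Unweighted Digraphs of Bounded Degree

The standard expander replacement shows that the extremal examples do not depend on weights. Let $G$ be $G_q$ or $G'_q$. Scale its rational weights to multiples of $4$ and regard it as an unweighted multigraph.

Replace each vertex $v$ by a bidirected cubic graph on $d_v$ nodes whose edge expansion is at least an absolute constant $\kappa>0$. Attach each arc end at $v$ to its own node. The resulting digraph $\hat G$ is unweighted and has total degree $7$ at every node.

A union of gadgets has the same cuts as the corresponding set in $G$ and seven times its volume. Circulations in $\hat G$ project to circulations in $G$. Hence $\varphi_D(\hat G)\le\varphi_D(G)/7$ and $\varphi_E(\hat G)\le\varphi_E(G)/7$.

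Conversely, given a node set $\hat S$, move each gadget to its majority side. Suppose this moves $r$ nodes and produces $S\subseteq V$. Then $\kappa r\le\mathrm{cut}^+(\hat S)$ and $\mathrm{cut}^+(S)\le\mathrm{cut}^+(\hat S)+r$. Therefore
$$\nu(\hat S)\le7\big(\nu(S)+r\big)\le7(1+2/\kappa)\,\frac{\mathrm{cut}^+(\hat S)}{\varphi_D(G)}.$$
Thus $\varphi_D(\hat G)=\Theta(\varphi_D(G))$ and $\Lambda(\hat G)=\Omega(\Lambda(G))$. In particular, the digraphs $\hat G_q$ attain the order in (1.3), with conductance tending to $0$.
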